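# How Many Copies Can Hide in I.I.D. Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If some records of a shuffled data set are copies, can we tell, given that records also repeat by chance? We test the hypothesis that $n$ records are iid from an arbitrary distribution against the alternative that at least $\varepsilon n$ of them are second copies of iid originals. The answer depends on the load $L$, an upper bound on the expected number of occurrences of any one value. We find the minimax detection threshold, including its constant, for $n^{-1/2}\ll L\ll n$ outside a sequence of boundary scales. At constant load it is $L\ln\ln n/(4\ln n)$, so more data barely helps. At polynomially small load it follows a staircase $L/2,\ L/6,\ L/(6+2\sqrt6),\dots$ given by the largest zeros of the Hermite polynomials. Above logarithmic load, almost every record must have a twin. Tests that use only second-order counts attain these thresholds, and no other test does better.

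*1 Introduction · 2 Examples · 3 Problem Formalization and Preliminaries · 4 Reducing Copies to I.I.D. Mixtures · 5 Duplication Tests · 6 Conclusion · References · A Technical Lemmas · B List of Notation*

## 1 Introduction

Hutter [Hut22] showed that dependence can sometimes be detected in shuffled data on an unstructured sample space. His tests use only the numbers $M_k$ of values that occur $k$ times. His main motivation is duplication in machine learning data, and in his running example *every* item is doubled. We ask what happens when only some items are.

One might expect any fraction of copies well above $n^{-1/2}$ to be visible. This is true if the originals hardly ever collide. Otherwise a copy can be explained as a chance repeat from a less uniform source, and only values of high multiplicity can refute that explanation. Theorem 10 determines when they do.

The proof has two sides. Gaussian quadrature produces iid sources that imitate a uniform source with copies. Conversely, we show that when this construction fails, one polynomial exposes the copies for *every* source of the given load. This rests on an inequality for Hermite functions (Lemma 12), which is the main technical step.

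The result takes up two suggestions in the outlook of [Hut22]: to compute power for a subclass of exchangeable distributions, and to work out tests based on the moment problem.

**Contents.** Section 2 gives the intuition and Section 3 the definitions. Section 4 constructs the imitations. Section 5 constructs the tests and ends with the main theorem. Section 6 lists what remains open. Appendix A contains the lemmas on Hermite polynomials.

**Related and unrelated work.** The closest work is [Hut22], which derives tests and studies their power by examples and simulation. We know of no earlier detection threshold for partial duplication.

Several tools are borrowed. Kemp and Kemp [KK66] observed that a Poisson variable plus twice another is formally a Poisson variable with Gaussian rate; see [Tow24] for extensions. Moment conditions for being a Poisson mixture are used in quantum optics [AT92]. Pairing moment matching with unbiased polynomial statistics is standard in functional estimation [LNS99, RRSS09, VV11], and [WY20] surveys this method, including the use of quadrature. At high load, our constant for a uniform source is that of the hypercube cutoff [DGM90].

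Work on sampling from databases with duplicate records [HKI20], or on testing with independent but non-identical samples [GPSV23], does not test the iid hypothesis against copying.

## 2 Examples

This section is informal, and the proofs do not depend on it.

**Originals that never collide.** With $r$ copies we see $r$ equal pairs and no equal triples. By Cauchy–Schwarz, an iid source that produces $r$ pairs produces at least about $2r^2/(3n)$ triples. So the copies show once $r\gg\sqrt n$.

**Originals that sometimes collide.** Let the source be uniform with small load $L$, and put $t=L/\varepsilon$. The expected numbers of pairs and triples violate the iid inequality only for $t<2$. This is the signal used by Hutter's logarithmic curvature test at $k=2$.

If some values occur five times, we can do better. As we shall see, the data behave as if each value had Poisson rate $\varepsilon(t+\sqrt{2t}Z)$, with $Z$ standard normal. The polynomial $v(v-6)^2(v-12)^2$ is nonnegative for $v\ge0$, but its mean at $v=t+\sqrt{2t}Z$ is
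$$t^2(t-6)(t^2-10t+36).$$
This is negative for all $0<t<6$, which lowers the detectable fraction by a factor of three.

**Originals that collide often.** If every value occurs many times, the remaining signal is parity. Only the uncopied originals change the parities of the counts. For a uniform source on $d$ values, about $\frac14d\ln d$ of them suffice to erase this signal.

## 3 Problem Formalization and Preliminaries

**Notation.** The sample space is $\mathcal X=\mathbb N$, which by [Hut22, Sec. 4] is no restriction on the validity of invariant tests. $P_\theta$ is the law of $n$ iid draws from $\theta$, and $\lambda_x:=n\theta_x$. Value $x$ occurs $N_x$ times, and
$$M_k:=\#\{x:N_x=k\},\qquad M_+:=\sum_{k\ge1}M_k,\qquad S_k:=\sum_x\binom{N_x}{k}=\sum_j\binom jkM_j .$$
A test is *invariant* if it depends only on $M_1,M_2,\dots$. We write $P_u(k):=e^{-u}u^k/k!$, also for $u<0$, and $H^2(p,q):=\sum_k(\sqrt{p(k)}-\sqrt{q(k)})^2$.

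Limits are for $n\to\infty$, and parameters may depend on $n$ unless called fixed. Constants $c,C>0$ may change from line to line. They depend at most on a fixed margin $\eta\in(0,1)$.

**Definition 1 (Duplicated data).** For $0\le r\le n/2$, draw $n-r$ originals iid from $\theta$, add one copy of each of the first $r$, and shuffle. The resulting exchangeable law is $Q_{\theta,r}$. There are $s:=n-2r$ uncopied originals. The alternative with *load* $L$ and *rate* $\varepsilon$ is
$$\mathcal Q(L,\varepsilon):=\{Q_{\theta,r}:\ \max_x\lambda_x\le L,\ r\ge\varepsilon n\}.$$

Some bound on the load is needed, since copying does nothing to a constant source. The null hypothesis has no such bound.

**Definition 2 (Detectability).** The *risk* of a test is
$$\sup_\theta P_\theta[\text{reject}]+\sup_{Q\in\mathcal Q(L,\varepsilon)}Q[\text{accept}].$$
Rate $\varepsilon$ is *detectable* at load $L$ if some invariant tests have risk tending to $0$. It is *undetectable* if the infimum of the risk over all tests, invariant or not, tends to $1$.

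**Hermite polynomials.** Let $\mathrm{He}_m$ be the monic orthogonal polynomial of degree $m\ge2$ for a standard normal $Z$, and let $\xi_m$ be its largest zero. Thus $\xi_2^2=1$, $\xi_3^2=3$ and $\xi_4^2=3+\sqrt6$. We use the following classical facts [Sze75]:

- The zeros are real, simple and symmetric about $0$.
- $1\le\xi_m^2\le4m$, and $\xi_m^2\sim4m$ as $m\to\infty$.
- $u(x)=\mathrm{He}_m(x)e^{-x^2/4}$ solves $u''+(m+\frac12-\frac{x^2}4)u=0$.

## 4 Reducing Copies to I.I.D. Mixtures

In this section the source is uniform on $d$ values, and $\lambda:=n/d$, $\varepsilon:=r/n$, $\gamma:=s/n=1-2\varepsilon$.

**Copies as a Gaussian rate.** Let $q$ be the law of $A+2B$, where $A$ and $B$ are independent Poisson variables with means $\gamma\lambda$ and $\varepsilon\lambda$. This is the Poissonized count of one value. For $U:=\lambda+\sqrt{2\varepsilon\lambda}\,Z$ we have [KK66]
$$\sum_kq(k)(1+z)^k=e^{\lambda z+\varepsilon\lambda z^2}=\mathbb Ee^{zU},\qquad\text{hence}\qquad q(k)=\mathbb EP_U(k).\tag{1}$$
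This would be a Poisson mixture if $U$ were nonnegative. We therefore replace $U$ by some $V\ge0$ and put $p(k):=\mathbb EP_V(k)$.

**Fixed sample size.** Conditioning crudely on the sample size costs a factor $\sqrt n$, which would spoil our constants. The next proposition avoids this loss.

**Proposition 3 (One count suffices).** *Let $d\ge2$ and $\nu:=\min\{r,s\}\to\infty$. Suppose that $V\ge0$, $\mathbb EV\ge\lambda$, $\operatorname{Var}V\le\lambda$ and $dH^2(p,q)\to0$. Then every rate at most $(r-\nu^{2/3})/n$ is undetectable at every load $L\ge\lambda$.*

**Proof.** Draw $N_1,\dots,N_d$ iid from $p$ or from $q$, condition on $E:=\{\sum_xN_x=n\}$, and put the items in random order. Under $p$ the result is iid given the $d$ rates, so it is a mixture of iid laws. Under $q$ the totals $A_+$ and $B_+$ are independent Poisson variables with means $s$ and $r$. Given $E$ and $B_+=r'$, the result has law $Q_{\mathrm{unif},r'}$.

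For large $\mu$, Stirling's formula gives $P_\mu(k)\le C/\sqrt\mu$ for all $k$, and $P_\mu(k)\ge c/\sqrt\mu$ for $|k-\mu|\le2\sqrt\mu$. Hence
$$q^{\otimes d}[E]\ge\sum_{|j|\le\sqrt\nu}P_r(r+j)P_s(s-2j)\ge c\sqrt{\nu/(rs)}\ge c/\sqrt n .$$
If $E$ holds and $|B_+-r|>\nu^{2/3}$, then also $|A_+-s|>\nu^{2/3}$. Apply Chebyshev's inequality to the total with mean $\nu$, and the pointwise bound to the other, whose mean is at least $n/3$. This event then has probability at most $C\nu^{-1/3}/\sqrt n$. So the conditioned $q$-model is within $o(1)$ in total variation of a mixture of admissible alternatives.

Now split the values into two groups of at least $d/3$ each. In either model, the total count of a group has point probabilities at most $C/\sqrt n$. Under $q$, one of its two Poisson components has mean at least $n/9$. Under $p$, it is Poisson with a random rate, which by Chebyshev is at least $n/6$ except with probability $36/n$.

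Replace $p$ by $q$ one group at a time. The two laws of a group have $\ell_1$-distance at most $2\sqrt{dH^2(p,q)}$. On $E$, the counts in that group determine the total of the other. Therefore
$$\sum_E|p^{\otimes d}-q^{\otimes d}|\le C\sqrt{dH^2(p,q)/n}=o(q^{\otimes d}[E]).$$
So a mixture of nulls and a mixture of alternatives are $o(1)$ apart, and every test has risk at least $1-o(1)$. ∎

**Few copies.** For small $\varepsilon$ we match moments.

**Proposition 4 (Moment matching).** *Let $\varepsilon\le\frac14$ and $K\ge2$. If $0\le V\le b$ and $\mathbb EV^j=\mathbb EU^j$ for all $j\le K$, then*
$$dH^2(p,q)\le8n\,e^{2b/\varepsilon}(2\varepsilon)^K .$$

**Proof.** The generating functions of $p$ and $q$ differ by $\sum_{j>K}(\mathbb EV^j-\mathbb EU^j)(z-1)^j/j!$. Thus
$$H^2(p,q)\le\|p-q\|_1\le\sum_{j>K}2^j\,|\mathbb EV^j-\mathbb EU^j|/j!.$$
We have $0\le\mathbb EV^j/j!\le\lambda b^{j-1}/j!\le\lambda\varepsilon^{j-1}e^{b/\varepsilon}$. The power series in (1) has nonnegative coefficients. Evaluating it at $z=1/\varepsilon$ gives
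$$0\le\mathbb EU^j/j!\le\varepsilon^j(e^{2\lambda/\varepsilon}-1)\le2\lambda\varepsilon^{j-1}e^{2\lambda/\varepsilon}.$$
Use $\lambda\le b$, sum the geometric series, and multiply by $d=n/\lambda$. ∎

**Many copies.** For $\varepsilon$ near $\frac12$ we discard the negative rates.

**Proposition 5 (Truncation).** *If $\gamma\le\frac12$ and $V=\max\{U,0\}$, then $\mathbb EV\ge\lambda$, $\operatorname{Var}V\le\lambda$, and*
$$H^2(p,q)\le2e^{-4\gamma\lambda(1-2\gamma)}+2e^{-\lambda/2}.$$

**Proof.** The first two claims follow from $V\ge U$ and $\operatorname{Var}V\le\operatorname{Var}U=2\varepsilon\lambda$. The density $\varphi$ of $U$ satisfies $\varphi(-u)=e^{-u/\varepsilon}\varphi(u)$. With $p^+(k):=\int_0^\infty P_u(k)\varphi(u)\,du$, equation (1) gives
$$q(k)-p^+(k)=(-1)^k\int_0^\infty P_u(k)\,e^{-\gamma u/\varepsilon}\varphi(u)\,du .$$
By Cauchy–Schwarz,
$$H^2(q,p^+)\le\sum_k\frac{(q(k)-p^+(k))^2}{p^+(k)}\le\mathbb Ee^{-2\gamma U/\varepsilon}=e^{-2\gamma\lambda(1-2\gamma)/\varepsilon}.$$
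Also $H^2(p,p^+)\le P[U<0]\le e^{-\lambda/(4\varepsilon)}$. Now use $\varepsilon\le\frac12$ and the triangle inequality for $H$. ∎

**Example 6 (A billion records).** Take $d=10^9$ independent counts with law $q$, where $\lambda=1$ and $\varepsilon=0.045$. The sample size is random, with mean $10^9$. Let $V=1+0.3Y$, with $Y$ from Lemma 11(a) for $m=6$. Since $\xi_6<3.33$, we have $0\le V\le2$, so $p(k)\ge e^{-1}P_1(k)$ by Jensen's inequality. The identity $\sum_kP_u(k)P_v(k)/P_1(k)=e^{(u-1)(v-1)}$ yields
$$\chi^2(q\|p)\le e\sum_j\frac{(2\varepsilon)^j(\mathbb EZ^j-\mathbb EY^j)^2}{j!}\le e\sum_{i\ge6}\binom{2i}i\varepsilon^{2i}<1.8\cdot10^{-13}.$$
The total variation distance between the data sets is at most $\frac12\sqrt{e^{d\chi^2}-1}<0.007$. About 45 million records are copies. Yet any test that has level 5% at every sample size has power below 5.7%. ◇

## 5 Duplication Tests

**The idea behind the tests.** Under iid sampling, $\sum_xg(\lambda_x/\varepsilon)$ has an unbiased estimator for every polynomial $g$ of degree at most $n$ with $g(0)=0$. If $g\ge0$ on $[0,\infty)$, the estimator has nonnegative mean. By (1), copying acts like Gaussian noise on the rates, which can make the mean negative. Since $\theta$ is unknown, we need this to happen for all $\lambda_x\le L$ at once.

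**Proposition 7 (One polynomial for all sources).** *Let $m\ge2$ and $K:=2m-1$. There is a polynomial $g(v)=\sum_{k=1}^Ka_kv^k/k!$ with $|a_k|\le C^m$ such that*

*(a) $g(v)\ge0$ and $\sum_{k=1}^Kv^k/k!\le C^m(v+g(v))$ for all $v\ge0$;*

*(b) $\mathbb Eg(t+\sqrt{2t}Z)\le-t$ for all $0\le t\le2(1-\eta)\xi_m^2$.*

**Proof.** Write $\xi=\xi_m$. Let $0<y_1<\dots<y_{m-1}=2\xi$ be the nonzero zeros of $\mathrm{He}_m(y-\xi)$, and set
$$f(y):=y\prod_{i=1}^{m-1}(1-y/y_i)^2,\qquad g(v):=v(1-v)^2+\Gamma f\big(v/(2\xi)\big).\tag{2}$$
For $t=2\xi^2\tau$ with $\tau\le1-\eta$, Lemma 13 gives
$$\mathbb Eg(t+\sqrt{2t}Z)\le-3t+4t^2+t^3-\Gamma C^{-m}\eta\tau^2 .$$
Since $t\le8m\tau$, some $\Gamma\in[1,C^m]$ gives (b).

By (5), $\sum_i1/y_i=\xi/2$. So the coefficients of $f(v/(2\xi))$ are bounded in absolute value by those of $ve^{v/2}$, and $|a_k|\le C^m$.

Nonnegativity is clear. For $v\le32m$, the sum in (a) is at most $ve^{32m}$. For $v\ge32m$ it is at most $Kv^K/K!\le C^m(v/(32m))^K$. In this range $g(v)\ge(v/(32m))^K$, because $2\xi y_i\le16m$. This proves (a). ∎

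**The moment test.** Given $\varepsilon$ and $m$, put
$$W:=n\varepsilon^{2m-2},\qquad\delta:=W^{-1/4},\qquad h:=\tfrac1{12}\ln W .$$
For each grid point $\varepsilon_i:=(1+\delta)^i\varepsilon\le\frac12$ with $i\ge0$, define
$$T_i:=\sum_{k=1}^Ka_k\,\varepsilon_i^{1-k}\,\frac{n^{k-1}}{n(n-1)\cdots(n-k+1)}\,S_k .$$
Each $T_i$ is linear in the second-order counts. The test rejects if $\max_xN_x\le h$ and $\min_iT_i\le-\frac12$.

**Proposition 8 (Risk of the moment test).** *If $\varepsilon\to0$, $W^{1/m}\to\infty$ and $L\le2(1-\eta)\xi_m^2\varepsilon$, then the risk of the moment test tends to $0$.*

**Proof.** The assumptions give $m=o(\ln W)$, so $C^m=W^{o(1)}$. For a given $i$ write $t_x:=\lambda_x/\varepsilon_i$, so that $\sum_xt_x=n/\varepsilon_i$.

*Variances.* $S_k$ counts the $k$-sets of records whose members are all equal. Two such events are independent unless the sets share an original. In that case, both occur only if all records in the union are equal. A $j$-set is the union of at most $3^j$ ordered pairs of sets. Hence, under every $Q_{\theta,r}$, including $r=0$,
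$$\operatorname{Var}S_k\le\sum_{j=k}^{2k}3^j\,\mathbb ES_j .\tag{3}$$

*Type I error.* If some $\lambda_x>2h$, then $P_\theta[N_x\le h]\le2/h\to0$ by Chebyshev. So suppose all $\lambda_x\le2h$. From $\mathbb ES_k=\binom nk\sum_x\theta_x^k$ we get
$$\mathbb ET_i=\frac{\varepsilon_i}n\sum_xg(t_x)\ge0 .$$
By (3), $\operatorname{Var}S_k\le3^ke^{6h}\sum_x\lambda_x^k/k!$, where $e^{6h}=\sqrt W$. With Proposition 7(a),
$$\operatorname{Var}T_i\le\frac{C^m\sqrt W}{n\varepsilon_i^{K-1}}\cdot\frac{\varepsilon_i}n\sum_x\sum_{k=1}^K\frac{t_x^k}{k!}\le\frac{C^m(1+\mathbb ET_i)}{\sqrt W(1+\delta)^i}.$$
Chebyshev gives $P_\theta[T_i\le-\frac12]\le C^mW^{-1/2}(1+\delta)^{-i}$. The sum over $i$ is at most $C^mW^{-1/4}\to0$.

*Type II error.* Let $Q_{\theta,r}\in\mathcal Q(L,\varepsilon)$, and note that $L\le8m\varepsilon$. A count above $h$ needs $j:=\lceil h/2\rceil$ equal originals. This has probability at most
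$$nL^{j-1}/j!\le n\varepsilon^{j-1}e^{8m}=We^{8m}\varepsilon^{j-K}\to0,$$
because $j\ge\frac1{24}\ln W$, $m=o(\ln W)$ and $\varepsilon\to0$.

Choose $i$ with $\varepsilon_i\le r/n<(1+\delta)\varepsilon_i$. Define
$$\mu_k(t):=\frac{\mathbb E(t+\sqrt{2t}Z)^k}{k!}=\sum_{0\le l\le k/2}\frac{t^{k-l}}{l!\,(k-2l)!}.$$
For $k\ge1$ and $0\le t\le8m$ we have $\mu_k(t)\le e^{2t}-1\le C^mt$.

A $k$-set of records containing exactly $l$ original–copy pairs is constant with probability $\sum_x\theta_x^{k-l}$. The number of such sets is at most $r^ln^{k-2l}/(l!(k-2l)!)$. For $k\le K$ it is at least $(r-K)^l(n-2K)^{k-2l}/(l!(k-2l)!)$. Since $r\ge W$, it follows that
$$\mathbb ES_k=(1+O(K^2\delta))\,\varepsilon_i^k\sum_x\mu_k(t_x)\quad(k\le K),\qquad\mathbb ES_k\le C^mn\varepsilon_i^{k-1}\quad(k\le2K).$$
Every $t_x$ is at most $L/\varepsilon$, so Proposition 7(b) applies. Together with (3), this gives
$$\mathbb ET_i\le\frac{\varepsilon_i}n\sum_x\mathbb Eg(t_x+\sqrt{2t_x}Z)+C^m\delta\le-1+o(1),\qquad\operatorname{Var}T_i\le C^m/W\to0 .$$
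Thus $T_i\le-\frac12$ with probability tending to $1$. All bounds are uniform in $\theta$ and $r$. ∎

**The parity test.** At high load we use an unweighted relative of Hutter's even test. Let $T:=\sum_{k\ge1}(-1)^kM_k$, and reject if $T\ge\omega\sqrt{M_+}$.

**Proposition 9 (Risk of the parity test).** *Let $1\le L=o(n)$ and*
$$\gamma:=1-2\varepsilon\le\min\Big\{\frac19,\ (1-\eta)\frac{\ln(n/L)}{4L}\Big\}.$$
*Put $\beta:=2\gamma/(1-2L/n)$ and $\omega^2:=\frac15e^{-\beta L}\sqrt{n/L}$. Then the risk of the parity test tends to $0$.*

**Proof.** The assumptions give $\omega\to\infty$, and eventually $\beta\le\frac14$. Put $D:=\sum_x\min\{1,\lambda_x\}\ge1$.

Let $Y_x$ be the counts of $j\le n$ iid draws, let $a\in\{1,2\}$, and consider $\sum_x(1-(1-a)^{Y_x})$. The variances of its terms sum to at most $4D$. For distinct $x,x'$ with $\theta_x,\theta_{x'}\le\frac14$, the covariance is
$$(1-a\theta_x-a\theta_{x'})^j-(1-a\theta_x)^j(1-a\theta_{x'})^j\le0 .$$
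At most three terms remain, and they are bounded. So the sum has variance at most $CD$.

Under $Q_{\theta,r}$, the sum with $a=1$ for all $n-r$ originals is $M_+$. The sum with $a=2$ for the $s$ uncopied originals is $M_+-T$. Hence $\mathbb EM_+\le D$, both $M_+$ and $T$ have variance at most $CD$, and
$$\mathbb ET=\sum_x\big[(1-2\theta_x)^s-(1-\theta_x)^{n-r}\big].$$

*Type I error.* For $r=0$ we have $\mathbb ET\le1$ and $\mathbb EM_+\ge(1-e^{-1})D$. Since $T\le M_+$, rejection requires $M_+\ge\omega^2$. If $D\le\omega$, this has probability at most $1/\omega$. If $D>\omega$, then by Chebyshev $M_+\ge D/2$ and $T<\omega\sqrt{D/2}$, except with probability $O(1/\omega)$.

*Type II error.* Under the alternative, $s\le\gamma n$, $n-r\ge n/2$ and $D\ge n/L$. Therefore
$$\mathbb ET\ge\sum_x(e^{-\beta\lambda_x}-e^{-\lambda_x/2})\ge e^{-\beta L}\sum_x(1-e^{-\lambda_x/4})\ge\tfrac15e^{-\beta L}D\ge\omega^2\sqrt D .$$
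Both $T-\mathbb ET$ and $\sqrt{M_+}$ are uniformly $O_P(\sqrt D)$, so the test rejects with probability tending to $1$. ∎

**Summary.** The table lists the thresholds. In row (b), $m\ge2$ is fixed.

| | Load | Threshold | Test |
|---|---|---|---|
| (a) | $L=O(n^{-1/2})$ | order $n^{-1/2}$ | moment, degree 3 |
| (b) | $n^{-1/(2m-2)}\ll L\ll n^{-1/(2m)}$ | $\varepsilon^*=\dfrac L{2\xi_m^2}$ | moment, degree $2m-1$ |
| (c) | $n^{-o(1)}\le L\ll\ln n$ | $\varepsilon^*=\dfrac L{4\ln n}\ln\dfrac{\ln n}L$ | moment, growing degree |
| (d) | $L=\Theta(\ln n)$ | bounded away from $0$ and $\frac12$ | parity |
| (e) | $\ln n\ll L\ll n$ | $1-2\varepsilon^*=\gamma^*:=\dfrac{\ln(n/L)}{4L}$ | parity |

**Theorem 10 (Detection thresholds for duplication).** *Fix $\eta\in(0,1)$.*

- *In case (a), $\varepsilon$ is detectable if $\varepsilon\sqrt n\to\infty$ and undetectable if $\varepsilon\sqrt n\to0$.*
- *In cases (b) and (c), $(1+\eta)\varepsilon^*$ is detectable and $(1-\eta)\varepsilon^*$ is undetectable.*
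- *In case (d), there is a fixed $\varepsilon_0>0$ such that $\frac12-\varepsilon_0$ is detectable and $\varepsilon_0$ is undetectable.*
- *In case (e), $\varepsilon$ is detectable if $1-2\varepsilon=(1-\eta)\gamma^*$ and undetectable if $1-2\varepsilon=(1+\eta)\gamma^*$.*

**Proof.** In case (c) put $\ell:=\ln((\ln n)/L)$. Then $\ell\to\infty$, $\ell=o(\ln n)$ and $\ln(1/\varepsilon^*)\sim\ell$.

*Detectability.* In (a) we may assume $\varepsilon\to0$, since lowering $\varepsilon$ enlarges the alternative. Then Proposition 8 applies with $m=2$. In (b) it applies with the given $m$ and a smaller margin.

In (c) take $\varepsilon=(1+\eta)\varepsilon^*$ and $2m\sim\ln n/((1+\eta/2)\ell)$. Then $m\to\infty$, $m=o(\ln n)$, and
$$2\xi_m^2\varepsilon\sim8m\varepsilon\sim\frac{1+\eta}{1+\eta/2}L,\qquad W=n^{1-1/(1+\eta/2)+o(1)}.$$
So Proposition 8 applies again. Cases (d) and (e) follow from Proposition 9.

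*Undetectability.* We verify the hypotheses of Proposition 3, writing $\varepsilon=r/n$ as in Section 4. Its mean and variance conditions hold whenever two moments are matched. Except in (a), we take $d=\lceil n/L\rceil$, so that $\lambda\le L$ and $\lambda\sim L$.

(a) Choose $r\to\infty$ with $r=o(\sqrt n)$ and $r/n$ at least twice the given rate. Choose $d$ so large that $\lambda\le\min\{L,\varepsilon\}$. Let $V\in\{0,\lambda+2\varepsilon\}$ have mean $\lambda$. It matches two moments of $U$, so $dH^2=O(n\varepsilon^2)\to0$ by Proposition 4.

(b) Take $\varepsilon\sim(1-\eta/2)\varepsilon^*$. Eventually $\sqrt{\lambda/(2\varepsilon)}\ge\zeta$ for some fixed $\zeta>\xi_m$. With $Y$ from Lemma 11(b), put $V=\lambda+\sqrt{2\varepsilon\lambda}\,Y$. Then $0\le V\le O(\varepsilon)$, and $V$ matches $2m$ moments. So $dH^2=O(nL^{2m})\to0$.

(c) Take $\varepsilon\sim(1-\eta/2)\varepsilon^*$ and $m=\lfloor\lambda/(8\varepsilon)\rfloor$. Define $V$ in the same way, with $Y$ from Lemma 11(a). Since $\xi_m^2\le4m\le\lambda/(2\varepsilon)$, we have $0\le V\le2\lambda$. Proposition 4 gives
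$$dH^2\le8n\,e^{32(m+1)}(2\varepsilon)^{2m-1}.\tag{4}$$
Here $2m\sim\ln n/((1-\eta/2)\ell)$, so the bound is $n^{1-1/(1-\eta/2)+o(1)}\to0$.

(d) Bound (4) also tends to $0$ if $\lambda=\Theta(\ln n)$ and $\varepsilon$ tends to a sufficiently small positive constant.

(e) Take $s\sim(1+\eta/2)\gamma^*n$, with the same parity as $n$. Then $s\to\infty$, $\gamma\to0$ and $4\gamma\lambda\sim(1+\eta/2)\ln d$. Proposition 5 gives $dH^2\le2d^{-\eta/2+o(1)}+2de^{-\lambda/2}\to0$.

In each case $\nu^{2/3}=o(\min\{r,s\})$, so Proposition 3 covers the rate in the statement. ∎

## 6 Conclusion

**Summary.** Copies act like Gaussian noise on Poisson rates, and a test has to prove that some of the resulting rates are negative. Collision counts up to order $2m-1$ can do so for every source when $L<2\xi_m^2\varepsilon$. For larger $L$, a uniform source defeats them. At high load, parity takes over. In cases (b), (c) and (e), the uniform source is least favourable and restricting to invariant tests costs nothing, even in the leading constant.

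**Outlook.** We have not determined the constants at $L=\Theta(\ln n)$, or the limiting risk at the boundaries $L=\Theta(n^{-1/(2m)})$. The factors $C^m$ in the moment test are crude, so practical use would need better calibration. For heavy-tailed sources, a threshold depending on all of $\theta$ would be more informative than one depending on its largest entry. Mechanisms that make several copies of a record need a separate analysis, since (1) is then no longer Gaussian.

## A Technical Lemmas

**Quadrature.** The first lemma is classical; we use the matrix formulation of [GW69].

**Lemma 11 (Gaussian moments with a bounded left tail).**

*(a) Some $Y\in[-\xi_m,\xi_m]$ has $0\le\mathbb EY^j\le\mathbb EZ^j$ for all $j$, with $\mathbb EY^j=\mathbb EZ^j$ for $j\le2m-1$.*

*(b) For each $\zeta>\xi_m$, some bounded $Y\ge-\zeta$ has $\mathbb EY^j=\mathbb EZ^j$ for $j\le2m$.*

**Proof.** Let $J$ be the symmetric tridiagonal matrix indexed by $0,1,2,\dots$ with zero diagonal and off-diagonal entries $\sqrt1,\sqrt2,\dots$. By the Hermite recurrence, $\mathbb EZ^j=(J^j)_{00}$, which is a sum of nonnegative weights of closed paths of length $j$. The leading $m\times m$ block has characteristic polynomial $\mathrm{He}_m$.

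For (a), take the spectral measure of this block at coordinate $0$. Truncation removes only paths of length at least $2m$.

For (b), take the spectral measure of the leading $(m+1)\times(m+1)$ block after increasing its last diagonal entry. Paths of length at most $2m$ are unaffected. By the Schur complement criterion, all eigenvalues exceed $-\zeta$ once that entry is large enough. ∎

**Reflecting a Hermite function at its first zero.** With $\xi$, $y_i$ and $f$ as in (2), define
$$\psi_\pm(y):=y\prod_{i=1}^{m-1}(1\mp y/y_i)\;e^{\pm\xi y/2-y^2/4}.$$
Thus $\psi_+$ is a multiple of the Hermite function at $y-\xi$, and $\psi_-(y)=-\psi_+(-y)$ is positive for $y>0$. They satisfy
$$\psi_\pm''+\Omega_\pm\psi_\pm=0,\qquad\Omega_\pm(y):=\alpha\pm\frac{\xi y}2-\frac{y^2}4,\qquad\alpha:=m+\frac12-\frac{\xi^2}4>0 .$$
The equation gives $\psi_+(y)=y-\frac\alpha6y^3-\frac\xi{24}y^4+O(y^5)$. Comparing the coefficients of $y$ and $y^3$ in $\ln(\psi_+(y)/y)$ yields
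$$\sum_i\frac1{y_i}=\frac\xi2,\qquad\sum_i\frac1{y_i^3}=\frac\xi8,\qquad\text{hence}\qquad\xi y_1\ge2,\quad\xi y_1^3\ge8 .\tag{5}$$
For $0<y<y_1$ it follows that
$$\ln\frac{\psi_+(y)}{\psi_-(y)}=2\sum_i\Big(\frac y{y_i}-\operatorname{artanh}\frac y{y_i}\Big)\le-\frac{\xi y^3}{12}.\tag{6}$$
Beyond $y_1$ there is no such pointwise comparison, but an integrated one holds everywhere.

**Lemma 12 (Reflection inequality).** *For all $m\ge2$ and $R\ge0$,*
$$G(R):=\int_0^R\frac{\psi_+(y)^2-\psi_-(y)^2}y\,dy\le0 .$$

**Proof.** We have
$$G(R)=\int_{-R}^Rf(y)\,e^{\xi y-y^2/2}\,dy.\tag{7}$$
Since $f$ is $\mathrm{He}_m(y-\xi)$ times a polynomial of degree $m-1$, orthogonality gives $G(\infty)=0$.

Suppose the claim fails. Then $G$ attains a positive global maximum at some $R$, and $R>y_1$ by (6). The conditions $G'(R)=0$ and $G''(R)\le0$ say that
$$\psi_+(R)^2=\psi_-(R)^2=:w>0,\qquad b_+\le b_-,\quad\text{where }b_\pm:=\psi_\pm'(R)/\psi_\pm(R).$$

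*Step 1: $b_-\le0$.* Write
$$\frac{\psi_-'(y)}{\psi_-(y)}=\frac1y-\kappa(y),\qquad\kappa(y):=\frac{y+\xi}2-\sum_i\frac1{y+y_i}.$$
The function $\kappa$ is increasing, and $\kappa(y)\ge y/2$ by (5). If $b_->0$, then $\psi_-$ increases on $[0,R]$, and $R<\sqrt2$. By (5), $\xi\ge2/y_1>\sqrt2>R$, so $\Omega_+$ is positive and increasing on $[0,R]$.

Sonin's function $\psi_+^2+(\psi_+')^2/\Omega_+$ [Sze75, §7.31] has derivative $-(\psi_+')^2\Omega_+'/\Omega_+^2\le0$ there. At a critical point $y_*\in(0,y_1)$ of $\psi_+$ we obtain
$$w\le\psi_+(y_*)^2<\psi_-(y_*)^2<w,$$
a contradiction.

*Step 2: the tails are small.* Put $I_\pm:=\int_R^\infty\psi_\pm^2\,dy/y$. By Step 1, $\kappa(y)\ge1/R$ for $y\ge R$. Hence $\psi_-(y)\le\sqrt w\,(y/R)e^{1-y/R}$, and
$$I_-\le w\int_1^\infty ze^{2-2z}\,dz=\tfrac34w .$$
Since $I_+=I_--G(R)<I_-$, we get $I_++I_-\le\frac32w$.

*Step 3: the differential equation forces larger tails.* Define
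$$J_\pm(y):=\frac{2\big((\psi_\pm')^2+\Omega_\pm\psi_\pm^2\big)}y+\frac{2\psi_\pm\psi_\pm'}{y^2}+\frac{2\psi_\pm^2}{y^3},\qquad\rho(y):=\frac{4\alpha}y+\frac6{y^3}.$$
Then $J_\pm(\infty)=0$, and differentiation gives
$$-J_\pm'=\psi_\pm^2\Big(\frac{4\Omega_\pm}{y^2}-\frac{2\Omega_\pm'}y+\frac6{y^4}\Big)=\frac{\psi_\pm^2}y\,(\rho\pm\xi).$$
Since $\rho$ decreases to $0$ and $R$ maximizes $G$,
$$\int_R^\infty\rho\,G'\,dy=\int_R^\infty(-\rho')\,(G-G(R))\,dy\le0 .$$
Consequently
$$J_+(R)-J_-(R)=\xi(I_++I_-)+\int_R^\infty\rho\,G'\,dy\le\tfrac32\xi w .$$
On the other hand, direct evaluation gives
$$J_+(R)-J_-(R)=2\xi w+\frac{2w}R\Big[\Big(b_++\frac1{2R}\Big)^2-\Big(b_-+\frac1{2R}\Big)^2\Big].$$
If $b_-\le-1/(2R)$, the bracket is nonnegative, because $b_+\le b_-$. Otherwise it is at least $-1/(4R^2)$, because $b_-\le0$. As $\xi R^3\ge8$ by (5), the right side is at least $(2-\frac1{16})\xi w$. This contradicts the previous bound. ∎

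**Lemma 13 (Negative mean below the critical load).** *There is an absolute constant $C$ such that, for all $m\ge2$ and $0\le\tau<1$,*
$$\mathbb Ef(\xi\tau+\sqrt\tau Z)\le-C^{-m}\tau^2(1-\tau).$$

**Proof.** The case $\tau=0$ is trivial. Otherwise put $\beta:=(1-\tau)/(2\tau)$. By (7) and integration by parts,
$$\mathbb Ef(\xi\tau+\sqrt\tau Z)=\frac{e^{-\xi^2\tau/2}}{\sqrt{2\pi\tau}}\int_0^\infty G(y)\,2\beta y\,e^{-\beta y^2}\,dy .$$
By Lemma 12, restricting the integral to $y\le\sqrt\tau/\xi$ gives an upper bound. On this interval $y<y_1$, $y\le1$, $\beta y^2\le\frac12$ and $\psi_-(y)^2\ge e^{-3/2}y^2$. So (6) gives $G'(y)\le-cy^4$, and hence $G(y)\le-cy^5$. The expectation is therefore at most
$$-c\,e^{-\xi^2/2}\xi^{-7}\tau^2(1-\tau).$$
The claim follows from $\xi^2\le4m$. ∎

## B List of Notation

| Symbol | Explanation |
|---|---|
| $n,\ r,\ s$ | numbers of records, copies and uncopied originals |
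| $\varepsilon,\ \gamma$ | rate of copies, and $1-2\varepsilon$ |
| $\lambda_x,\ L$ | expected count $n\theta_x$, and its bound under the alternative |
| $P_\theta,\ Q_{\theta,r}$ | iid law and duplicated law |
| $N_x,\ M_k,\ M_+$ | count of $x$, second-order count, number of distinct values |
| $S_k$ | number of $k$-sets of equal records |
| $U,\ V$ | formal Gaussian rate and its nonnegative substitute |
| $q,\ p$ | laws of one count with rates $U$ and $V$ |
| $\xi_m,\ K$ | largest zero of $\mathrm{He}_m$; highest moment used |
| $T_i,\ T$ | moment statistics and parity statistic |
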